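\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title{Learning the Lifetime of a Metastable State Before It Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series from a metastable system is informative about the state which the system occupies. We ask whether it also determines the mean lifetime $m$ of that state before any transition has been seen. We answer this for bistable diffusions with small noise $\sigma$ and nonparametric drift, in every dimension and without assuming reversibility. If the drift is bounded in $C^\alpha$ for some $\alpha>1$, a Bayesian posterior determines $m$ with vanishing relative error from a single path of length $m\exp(-\sigma^{-\kappa})$, for some $\kappa>0$. A confidence interval tells the observer when this has happened. If the drift is only bounded in $C^1$, no procedure succeeds in time $O(m)$. For gradient drifts we find the optimal gain: its exponent is $2(\alpha-1)/(\alpha+1)$, and we compute its exact constant.
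\end{abstract}

\section{Introduction}
Inference for a metastable system has a deadline. The data come from one apparently stable state, which the system leaves at a random time $\tau$. Adams \& Mukherjee \cite{AM} introduced \emph{metaconsistency} to describe what a posterior learns in the meantime. In a parametric model, it concentrates as it would if the occupied state were truly stable. Their guarantee carries the error term $\pr[t>\tau]$, so using it requires knowing how long the state lasts. This is often also the question of greatest practical interest. In ecology, for instance, the mean escape time $m=\E[\tau]$ serves as a measure of resilience \cite{Arani}.

Can $m$ itself be inferred before the escape? In a nonparametric model there is a clear obstacle. The escape time is exponentially sensitive to the drift near the saddle which separates the state from its neighbour, and a path much shorter than $m$ has not been there. We show that the answer is decided by the regularity of the drift. Our contributions are as follows.
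\begin{itemize}
\item For drifts bounded in $C^\alpha$ with $\alpha>1$, the posterior learns $m$ to relative accuracy $o(1)$ after a stretched exponentially small fraction of the lifetime. No gradient structure is needed (Theorem \ref{thm:main}).
\item The condition $\alpha>1$ is sharp. On every $C^1$ neighbourhood of every bistable drift, consistent estimation in time $O(m)$ is impossible (Theorem \ref{thm:C1}).
\item For double well potentials of H\"older smoothness $\beta>2$ and H\"older radius $L$, the time needed to determine $m$ within a factor $e^{\pm\Delta}$ is
\begin{equation}\label{eq:law}
m\,\exp\Big(-(1+o(1))\,\lambda\,\big(C_\beta\Delta/2L\big)^{2/\beta}\,\sigma^{-2+4/\beta}\Big),
\end{equation}
where $\lambda$ is the unstable eigenvalue at the saddle and $C_\beta$ is explicit (Theorem \ref{thm:grad}).
\end{itemize}

Section \ref{sec:setup} fixes the model and the prior, and Section \ref{sec:lit} discusses earlier work. The three theorems are stated and proved in Sections \ref{sec:main}, \ref{sec:C1} and \ref{sec:grad}. Appendix \ref{sec:app} contains the estimates on small noise diffusions which the proofs share.

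\subsection{Setup and notation}\label{sec:setup}
We observe continuously one path of
\[
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in\R^d,
\]
where $b$ is unknown and $\sigma$ is known. All limits are taken as $\sigma\to0$. Fix a closed cube $Q$ centered at the origin and a closed ball $B$.

\begin{Def}
A $C^1$ vector field $b$, with $b(x)=-x$ outside $Q$, is \emph{bistable} if the following hold.
\begin{enumerate}[(i)]
\item Its zeros are two hyperbolic sinks $a_-,a_+$ and a hyperbolic saddle $z$ with exactly one unstable eigenvalue $\lambda_b$. Every orbit converges to a zero.
\item The two branches of the unstable manifold of $z$ converge to different sinks.
\item The point $x_0$ lies in the basin of $a_-$. The ball $B$ lies in the basin of $a_+$ and contains $a_+$ in its interior.
\end{enumerate}
\end{Def}

Bistability is an open condition in $C^1$. The two basins are separated by the stable manifold $\Sigma$ of $z$. We write $\tau_S$ for the hitting time of a set $S$, and put
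\[
\tau\coloneqq\tau_B,\qquad m(b)\coloneqq\E_b[\tau].
\]
The law of $X_{[0,t]}$ is $\pr_b^t$. By $C^\alpha$ we mean the functions with $\lceil\alpha\rceil-1$ derivatives, the last being H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$. For $\alpha=1$ we keep the usual meaning of $C^1$.

\begin{ass}\label{ass:H}
The model $\Theta$ is a $C^1$-closed set of bistable fields, and $\{b+\mathrm{id}:b\in\Theta\}$ is bounded in $C^\alpha$ for some $\alpha>1$.
\end{ass}

Such a model is compact in $C^1$. The sinks and the saddle are unknown, and $m(b)$ may vary over $\Theta$ by factors of order $e^{c/\sigma^2}$.

We use a histogram prior. Put $\Lambda\coloneqq\log(1/\sigma)$ and $\delta\coloneqq e^{-\Lambda^2}$, and divide $Q$ into congruent cubic cells $Q_1,\dots,Q_n$ of side $h\in[\delta^2,2\delta^2]$. A \emph{step field} $\theta$ takes a constant value $\theta_i$ on each $Q_i$ and equals $-x$ outside $Q$. Its escape time $m(\theta)$ is that of the corresponding weak solution. The prior $\pi_0$ is normalized Lebesgue measure on
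\[
\{\theta:\ \|\theta-b\|_\infty\le\delta\text{ for some }b\in\Theta\}\subset\R^{dn}.
\]
Let $t_i$ be the time spent in $Q_i$ up to time $t$, and let $\hat\theta_i\coloneqq t_i^{-1}\int_0^t1_{Q_i}(X_s)\,dX_s$ when $t_i>0$. By Girsanov's theorem the posterior is
\[
\pi_t(d\theta\mid X)\ \propto\ \exp\Big(-\frac1{2\sigma^2}\sum_it_i|\theta_i-\hat\theta_i|^2\Big)\,\pi_0(d\theta).
\]

We also define a confidence interval. Call $Q_i$ \emph{resolved} at time $t$ if $t_i\ge n\delta^{-3}$, and set
\[
\cC_t\coloneqq\{b'\in\Theta:\ |b'-\hat\theta_i|\le2\delta\text{ on every resolved cell }Q_i\}.
\]
Let $I_t$ be the smallest closed interval containing $\{\log m(b'):b'\in\cC_t\}$.

Uniform statements are proved along arbitrary sequences $\sigma\to0$ and $b=b_\sigma\in\Theta$. Passing to a subsequence, we always assume that $b\to b_*$ in $C^1$, and likewise $b'\to b'_*$ when a second field is present. Constants $c,C>0$ may depend on the sequence, and estimates are asserted for small $\sigma$. Primed quantities refer to $b'$. In proofs, $\pr_x$ denotes the law of the process started at $x$.

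\subsection{Literature and context}\label{sec:lit}
Nonparametric posterior contraction for diffusions is well developed for a fixed noise level and long observation times \cite{PSZ,NR,GR}. In that regime the path has made many transitions. Classical small noise statistics \cite{Ku} keeps the time horizon fixed. The metaconsistent regime of \cite{AM} lies between the two.

Two other results are close to our question. Jayakumar, Lokhov, Misra \& Vuffray \cite{JLMV} recover discrete Gibbs models from metastable samples, using a parametric form of the energy. Hsu, Kontorovich, Levin, Peres \& Szepesv\'ari \cite{Hsu} estimate the relaxation time of a finite reversible chain from one path, with data dependent confidence intervals. They show that in the worst case the path must be longer than the relaxation time. Theorem \ref{thm:C1} is a counterpart of that lower bound, and Theorem \ref{thm:main} shows that any additional H\"older regularity removes it. In applications, stability is assessed from fitted diffusion models \cite{Arani,Ross}. We know of no earlier nonparametric guarantee for the escape time when the record contains no transition.

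For a known drift, the logarithmic asymptotics of $m$ are due to Freidlin \& Wentzell \cite{FW}. The Eyring--Kramers formula was proved for gradient drifts by Bovier, Eckhoff, Gayrard \& Klein \cite{BEGK}. Nectoux \cite{Ne} recently proved it for non-Gibbsian drifts which admit a smooth transverse decomposition. Our drifts need not admit one, and Theorem \ref{thm:main} uses no asymptotic formula of this kind.

Several of our tools are borrowed. The decomposition of a path into cycles comes from \cite{FW}. That a single Gaussian variable decides the exit from a saddle goes back to Kifer \cite{Ki}; see also \cite{Ba}. Factoring a rare event at a level set of the committor is the principle of splitting algorithms \cite{CG}, which require restarting the process. Section \ref{sec:grad} uses the capacity method of \cite{BEGK} and the link between minimax estimation and optimal recovery \cite{Do}.

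\section{Metaconsistency for the escape time}\label{sec:main}
\subsection{Statement of main result}
By compactness there is $\nu\in(0,1/8]$ such that, for every $b\in\Theta$, the stable eigenvalues at the saddle have real part less than $-8\nu\lambda_b$. Put
\[
\kappa\coloneqq(\min\{\alpha,2\}-1)\,\nu/6.
\]

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:H} hold, and let $T\coloneqq m(b)\exp(-\sigma^{-\kappa})$. With $\pr_b$-probability tending to one, uniformly in $b\in\Theta$, all of the following hold.
\begin{enumerate}[(i)]
\item No escape has occurred by time $T$, that is, $T<\tau$.
\item For every $t\in[T,\tau]$,
\[
\pi_t\Big(\big|\log\big(m(\theta)/m(b)\big)\big|\le\sigma^\kappa\ \Big|\ X\Big)\ge1-e^{-1/\sigma}.
\]
\item The interval $I_t$ contains $\log m(b)$ for every $t\le\tau$, and its length is at most $\sigma^\kappa$ for every $t\in[T,\tau]$.
\end{enumerate}
\end{thm}

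\begin{rmk}
The observer does not need to know $T$. By (iii), it suffices to wait until $I_t$ has length at most $\sigma^\kappa$. With high probability this rule stops by time $T$ and returns a correct interval.
\end{rmk}

The theorem rests on failed attempts to escape. For every escape there are about $e^r$ excursions which reach a point from which the chance of escaping is $e^{-r}$. Such excursions are therefore seen from about time $me^{-r}$ on. They drift past the saddle before falling back, and so reveal the drift and its derivative along a deterministic orbit. A successful excursion separates from this orbit. However, its fate is settled while the separation is still a positive power of $\sigma$, and up to that point the linearized equation is accurate enough.

\subsection{Proof of Theorem \ref{thm:main}}
Let $a$ be a point within $\sigma$ of $a_-$. Unless stated otherwise, $a=a_-(b)$. Put $A\coloneqq\overline{B_{\sigma^3}(a)}$ and $A^\circ\coloneqq B_{\sigma^2}(a)$. A \emph{cycle} starts in $A$, runs until it leaves $A^\circ$, and ends when it next hits $A\cup B$. Let $\zeta$ be its duration, and define
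\[
\ell\coloneqq\E_a[\zeta],\qquad p\coloneqq\pr_a[X_\zeta\in B],\qquad q(x)\coloneqq\pr_x[\tau_B<\tau_A].
\]
Probabilities for a cycle refer to the starting point $a$. Lemma \ref{lem:cycles} provides a time $t_*=\sigma^{-K}$ which a cycle almost never exceeds, a fixed ball $O$ which it almost never leaves, and the estimates
\begin{equation}\label{eq:mlp}
m=(1+O(\sigma))\,\ell/p,\qquad c\sigma^2\le\ell\le t_*,\qquad e^{-C/\sigma^2}\le p\le e^{-c/\sigma^2}.
\end{equation}

Let $H(y)$ be the probability that a cycle visits $B_{\sigma^2}(y)$ after leaving $A^\circ$. For $0\le r=o(\sigma^{-2})$, define
\[
F_r\coloneqq\bigcup\{B_{\sigma^2}(y):\ H(y)\ge pe^r\}.
\]
This is the region visited at least $e^r$ times as often as $B$. It contains $A^\circ$, because $H(a)\ge1-p$. Cover $O$ by $C\sigma^{-2d}$ balls of radius $\sigma^2$. A cycle which leaves $F_r$ inside $O$ visits one of these balls with $H<pe^r$. Hence
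\begin{equation}\label{eq:leave}
\pr_a[\text{the cycle leaves }F_r\cap O]\le C\sigma^{-2d}pe^r.
\end{equation}
We say that $b'\in\Theta$ \emph{matches} $b$ on a set if $|b'-b|\le3\delta$ there.

The first two lemmas show that the data determine $b$ on $F_r$ shortly after time $me^{-r}$. Put $t_{\max}\coloneqq\exp(\sigma^{-3})$. By \eqref{eq:mlp} and Markov's inequality, $\tau\le t_{\max}$ with probability tending to one.

\begin{lemma}\label{lem:data}
With probability tending to one, the following hold for all $t\le t_{\max}$. The set $\cC_t$ contains $b$, and each of its members matches $b$ on the resolved cells. The posterior gives mass at least $1-e^{-1/\sigma}$ to step fields within $\delta$ of a member of $\cC_t$.
\end{lemma}
\begin{proof}
Let $W^i\coloneqq\int_0^t1_{Q_i}(X_s)\,dW_s$. Let $\bar b_i$ be the average of $b(X_s)$ over the time spent in $Q_i$, or any value of $b$ on $Q_i$ if $t_i=0$. Then $|\bar b_i-b|\le C\delta^2$ on $Q_i$, and $\hat\theta_i=\bar b_i+\sigma W^i/t_i$. Each $W^i$ is a Brownian motion run with the clock $t_i$. A union bound over cells and dyadic ranges of $t_i$ gives
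\[
|W^i|^2\le\sigma^{-1}(1+t_i)\qquad\text{for all $i$ and all }t\le t_{\max},
\]
except with probability $Cn\sigma^{-3}e^{-c/\sigma}=o(1)$. On this event $|\hat\theta_i-b|=o(\delta)$ on resolved cells, which proves the claims on $\cC_t$.

Put $v_i\coloneqq\theta_i-\bar b_i$ and $S\coloneqq\sum_it_i|v_i|^2$. Up to a constant, the log-likelihood is $\sum_iv_i\cdot W^i/\sigma-S/2\sigma^2$. The $v_i$ are bounded, so by Young's inequality it lies between
\[
-S/\sigma^2-Cn\sigma^{-2}\qquad\text{and}\qquad-S/4\sigma^2+Cn\sigma^{-2}.
\]
The set $\{\max_i|v_i|\le1/t_{\max}\}$ lies in the support of the prior, has prior mass at least $\exp(-Cn\sigma^{-3})$, and satisfies $S\le1$. Therefore
\[
\pi_t(S>n\sigma^{-2}\mid X)\le\exp(-n\sigma^{-4}/4+Cn\sigma^{-3})\le e^{-1/\sigma}.
\]
If $S\le n\sigma^{-2}$, then $|\theta_i-\hat\theta_i|=o(\delta)$ on resolved cells. Any $b'\in\Theta$ within $\delta$ of $\theta$ then belongs to $\cC_t$.
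\end{proof}

\begin{lemma}\label{lem:resolved}
Let $\Lambda^3\le R=o(\sigma^{-2})$ and $T=me^{-R}$. With probability tending to one, $T<\tau$ and every cell meeting $F_{R+\Lambda^3}$ is resolved at time $T$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cycles}(iv),(v), the path stays in $O\setminus B$ up to time $T$ with probability tending to one. Fix a cell meeting $B_{\sigma^2}(y)$, where $H(y)\ge pe^{R+\Lambda^3}$. Cut $[0,T]$ into blocks of length $3t_*$. Call a block successful if during it the path spends time at least $h^2$ in the cell, or is at some moment outside $O\setminus B$.

From any point of $O$, the process hits $B\cup B_{\sigma^2}(y)$ within time $2t_*$ with probability at least $cH(y)$, by Lemma \ref{lem:cycles}(i),(iii). From $B_{\sigma^2}(y)$, compare it with $\sigma W$ over a time $2\sigma^2$ using \eqref{eq:CS}. This shows that it spends time $h^2$ in the cell with probability at least $ch^{2d}$. The number of successful blocks therefore dominates a binomial variable with mean at least
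\[
ch^{2d}H(y)T/t_*\ge\sigma^Ch^{2d}e^{\Lambda^3}\ge2e^{\Lambda^3/2}.
\]
By Chernoff's inequality and a union bound over the $n=e^{O(\Lambda^2)}$ cells, with probability tending to one every such cell has $t_i\ge h^2e^{\Lambda^3/2}\ge n\delta^{-3}$.
\end{proof}

It remains to compare the escape times of two matching fields.

\begin{lemma}\label{lem:match}
Let $b'$ match $b$ on $F_r$.
\begin{enumerate}[(i)]
\item If $H(y)\ge pe^r$, then $b'-b$ and its derivatives of order less than $\alpha$ are $O(\sigma^k)$ at $y$, for every $k$.
\item If $a=a_-(b)$, then $a_-(b')$ lies within $\sigma$ of $a$, so the same sets $A,A^\circ$ serve for both fields. Moreover,
\[
\ell'=(1+O(\sigma))\ell,\qquad H'\le2H+C\sigma^{-2d}pe^r.
\]
\end{enumerate}
In addition, $m(\theta)=(1+O(\sigma))m(b)$ for every step field with $\|\theta-b\|_\infty\le\delta$.
\end{lemma}
\begin{proof}
The Taylor polynomial of $b'-b$ at $y$ is $O(\delta)$ on the ball of radius $\delta^{1/\alpha}\le\sigma^2$. Its coefficients of order $i<\alpha$ are thus $O(\delta^{1-i/\alpha})$, which proves (i).

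By (i) at $y=a$ and the inverse function theorem, $b'$ has a sink within $\sigma$ of $a$. This sink is not in $B$, so it is $a_-(b')$. Let $S$ be the minimum of $\zeta$, $t_*$ and the exit time from $F_r$. By \eqref{eq:leave}, Lemma \ref{lem:cycles}(i) and \eqref{eq:gir}, the event $\{S<\zeta\}$ has probability at most $C\sigma^{-2d}pe^r$ under both laws. Applying \eqref{eq:gir} to visits before $S$ gives the bound on $H'$. Applying it to the events $\{S>t\}$ gives $\E_a'[S]=(1+O(\sigma))\E_a[S]$. Under both laws the mean of $\zeta-S$ is exponentially small, by the Cauchy--Schwarz inequality. This proves (ii).

For a step field, use \eqref{eq:gir} with $S=\min\{\zeta,t_*\}$. Both $\ell$ and $p$ change by a factor $1+O(\sigma)$, and \eqref{eq:mlp} applies to $\theta$ as well.
\end{proof}

For the rest of this section, $R\coloneqq\sigma^{-\kappa}$. The next proposition is the main step. It controls the part of the escape which has never been observed.

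\begin{prop}\label{prop:key}
Let $b'$ match $b$ on $F_{2R}$, and let $a$ be within $\sigma$ of both $a_-(b)$ and $a_-(b')$. For every $x\in F_{3R}\cap O$ with $q(x)=e^{-4R}$,
\[
q'(x)\ge(1-\sigma^{2\kappa})\,q(x).
\]
\end{prop}
\begin{proof}
We may assume that $\alpha\le2$ and that $x$ converges along our sequence. We use the coordinates $(u,s)$, the box $N$ of size $\rho$ and its faces $N^\pm$ from Appendix \ref{sec:saddle}, with $\mu=8\nu\lambda$ and $\eta=\kappa\lambda/6$. We take $\rho$ small enough for the following to hold: if $b'_*$ has the same saddle and linearization as $b_*$, then $N^+$ and $N^-$ lie in the basins of different sinks of $b'_*$. Define $\lambda_+\coloneqq\lambda+\eta$, and define $t_1$ and $\eps$ by
\[
\sigma e^{\lambda_+t_1}=\sigma^\nu,\qquad\eps\coloneqq\sigma^{\alpha(\nu-\kappa)}.
\]
Start $X$ and $X'$ at $x$, with the same Brownian motion. Call a quantity \emph{negligible} if it is $O(e^{-cR^2})$. With $\xi$ as in \eqref{eq:xi}, the event
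\[
G\coloneqq\{|\xi_t|\le\sigma^{1-\kappa}\text{ for all }t\le\Lambda^2\}
\]
fails with negligible probability.

\emph{Step 1: linearization.} Let $\phi_t$ be the orbit of $x$ under $b$. Since $q(x)=e^{-4R}$, Lemma \ref{lem:cycles}(ii) shows that the limit of $x$ lies on the stable manifold of the saddle of $b_*$. So $\phi_{t_0}\in\frac12N$ at some fixed time $t_0$, and before then $\phi$ stays a fixed distance from $A\cup B$. Let $t_2$ be the minimum of $t_1$ and the first exit time of $\phi$ from $N$ after $t_0$.

The propagator $\Psi$ of $\dot y=\nabla b(\phi_t)y$ satisfies $\|\Psi(t,r)\|\le Ce^{\lambda_+(t-r)}$ for $r\le t\le t_2$. Put $Y_t\coloneqq\sigma\int_0^t\Psi(t,r)\,dW_r$. The process $Y-\xi$ solves the same linear equation with a forcing of size $O(|\xi|)$. Hence $|Y_t|\le C\sigma^{1-\kappa}e^{\lambda_+t}$ on $G$. The deviation $V=X-\phi$ satisfies
\begin{equation}\label{eq:duhamel}
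|V_t-Y_t|\le C\int_0^te^{\lambda_+(t-r)}(\sigma+|V_r|)^\alpha\,dr.
\end{equation}
Since $\alpha>1$ and $\sigma^{1-\kappa}e^{\lambda_+t}\le\sigma^{\nu-\kappa}\to0$, a continuity argument gives, on $G$ and for $t\le t_2$,
\begin{equation}\label{eq:lin}
|V_t|\le C\sigma^{1-\kappa}e^{\lambda_+t},\qquad|V_t-Y_t|\le C\eps.
\end{equation}
If $t_2<t_1$, then on $G$ the point $X_{t_2}$ is within $o(1)$ of the face through which $\phi$ exits. By Lemma \ref{lem:cycles}(ii), either $q(x)$ or $1-q(x)$ is then negligible, which is false. Thus $t_2=t_1$.

\emph{Step 2: the orbit is observed.} The point $x$ lies in a ball $B_{\sigma^2}(y)$ with $H(y)\ge pe^{3R}$. From any point of this ball, the process stays within $\sigma$ of $\phi$ up to time $t_1$ with probability at least $\sigma^C$, by \eqref{eq:tube}. This tube avoids $A\cup B$. Cover $\overline{B_\sigma(\phi_t)}$ by $C\sigma^{-d}$ balls of radius $\sigma^2$. For each $t\le t_1$ we find a point $y_t$ within $\sigma$ of $\phi_t$ such that $H(y_t)\ge\sigma^Cpe^{3R}\ge pe^{2R}$. By Lemma \ref{lem:match}(i) and Taylor's theorem,
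\begin{equation}\label{eq:extrap}
|b'(x')-b(x')|\le C_0(\sigma+|x'-\phi_t|)^\alpha\qquad\text{for all }x'\in\R^d,\ t\le t_1,
\end{equation}
where $C_0$ does not depend on $\rho$. Consequently \eqref{eq:duhamel} and \eqref{eq:lin} also hold for $X'-\phi$, with the \emph{same} process $Y$.

\emph{Step 3: one Gaussian variable decides the fate of $X$.} Let $Z$ be the $u$-coordinate of $\phi_{t_1}+Y_{t_1}$. It is Gaussian, with mean $u_1\coloneqq u(\phi_{t_1})$ and standard deviation $v\le C\sigma^\nu$. Apply \eqref{eq:cone1} to $\Psi(t,r)e_u$ for $r\in[t_0,t_0+1]$. This gives $v\ge c\sigma e^{(\lambda-4\eta)t_1}\ge\sigma^{\nu+\kappa}$, and so
\begin{equation}\label{eq:ratio}
\eps/v\le\sigma^{(\alpha-1)\nu-(\alpha+1)\kappa}\le\sigma^{3\kappa}.
\end{equation}

Next apply \eqref{eq:cone2} on $[t_0,t_1]$ to $\phi$ and to $X-\xi$. We have $e^{-\mu t_1/2}\le\sigma^{2\nu}\le\eps$ and $\sigma^{1-\kappa}\le\eps$. So on $G$, both $\phi_{t_1}$ and $X_{t_1}$ satisfy
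\begin{equation}\label{eq:incone}
|s|\le|u|/2+C\eps.
\end{equation}
So does $X'_{t_1}$, which is within $C\eps$ of $X_{t_1}$.

On $G\cap\{|Z|\ge C_1\eps\}$, with $C_1$ large, it follows that $|u|-|s|\ge C_1\eps/4$ for $X-\xi$ at time $t_1$. By \eqref{eq:cone1}, this quantity then grows exponentially. Within a further time $C\Lambda$, the process $X$ comes within $o(1)$ of the face $N^{\operatorname{sign}Z}$. By Lemma \ref{lem:cycles}(ii), up to negligible terms,
\begin{equation}\label{eq:sandwich}
\pr[Z\ge C_1\eps]\le q(x)\le\pr[Z>-C_1\eps].
\end{equation}
Since $q(x)=e^{-4R}$, we deduce from \eqref{eq:ratio} that $u_1/v\to-\infty$ and $|u_1|\le Cv\sqrt R$.

\emph{Step 4: the same variable decides the fate of $X'$.} By the last bound and \eqref{eq:incone}, $|\phi_{t_1}-z|\le C\sigma^{\nu-\kappa}$. Then \eqref{eq:extrap} at $t=t_1$ gives
\[
|b'(x')-b(x')|\le C\eps+2C_0|x'-z|^\alpha.
\]
This has two consequences. First, $b'_*$ has the same saddle and linearization as $b_*$. Second, for small $\rho$ the path $X'-\xi$ satisfies the hypothesis of Lemma \ref{lem:cone} in $N$, with forcing $C\eps$. After enlarging $C_1$, we conclude that on $G\cap\{|Z|\ge C_1\eps\}$ the process $X'$ also comes within $o(1)$ of $N^{\operatorname{sign}Z}$.

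One of the two faces lies in the basin of $a_+(b'_*)$. If it is $N^-$, then $q'(x)\to1$ and we are done. If it is $N^+$, then $q'(x)\ge\pr[Z\ge C_1\eps]$ up to a negligible term. The logarithm of the standard Gaussian tail has derivative $O(\sqrt R)$ at points of size $O(\sqrt R)$. By \eqref{eq:ratio},
\[
\pr[Z\ge C_1\eps]\ge(1-C\sqrt R\,\sigma^{3\kappa})\,\pr[Z>-C_1\eps].
\]
As $\sqrt R\,\sigma^{3\kappa}=\sigma^{5\kappa/2}$, the claim follows from \eqref{eq:sandwich}.
\end{proof}

\begin{prop}\label{prop:compare}
If $b'$ matches $b$ on $F_{R+\Lambda^3}$, then $|\log(m'/m)|\le C\sigma^{2\kappa}$.
\end{prop}
\begin{proof}
Let $S$ be the first time after leaving $A^\circ$ at which $q(X)=e^{-4R}$. The function $q$ is continuous, is smaller than $e^{-4R}$ on $\partial A^\circ$, and equals one on $B$. So the strong Markov property gives $\pr_a[S<\zeta]=pe^{4R}$.

Let $E$ be the event that $S<\min\{\zeta,t_*\}$ and that the path stays in $F_{3R}\cap O$ on $[0,S]$. By \eqref{eq:leave},
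\[
\pr_a[E]\ge pe^{4R}-C\sigma^{-2d}pe^{3R}\ge(1-\sigma)pe^{4R}.
\]
By \eqref{eq:gir}, $\pr'_a[E]\ge(1-3\sigma)pe^{4R}$. Applying Proposition \ref{prop:key} at $X_S$ yields
\begin{equation}\label{eq:oneside}
p'\ge(1-2\sigma^{2\kappa})\,p.
\end{equation}
This argument used only that the two fields match on $F_{2R}$.

We must also exclude that $b'$ has an easier way out. Suppose that $p'>p$. If $H'(y)\ge p'e^{2R}$, then Lemma \ref{lem:match}(ii) gives
\[
2H(y)\ge pe^{2R}-C\sigma^{-2d}pe^{R+\Lambda^3}\ge2pe^{R+\Lambda^3}.
\]
Thus $F'_{2R}\subset F_{R+\Lambda^3}$, and \eqref{eq:oneside} holds with the two fields exchanged. In all cases $p'/p=1+O(\sigma^{2\kappa})$. We conclude by \eqref{eq:mlp} and Lemma \ref{lem:match}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Lemmas \ref{lem:data} and \ref{lem:resolved}, intersected with $\{\tau\le t_{\max}\}$. Then (i) holds, and $b\in\cC_t$ for all $t\le\tau$. For $t\in[T,\tau]$, every member of $\cC_t$ matches $b$ on $F_{R+\Lambda^3}$, since all fields agree outside $Q$. Proposition \ref{prop:compare} now gives (iii). Part (ii) follows from the last assertions of Lemmas \ref{lem:data} and \ref{lem:match}.
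\end{proof}

\section{Failure of early inference for $C^1$ drifts}\label{sec:C1}
\subsection{Statement of main result}
Without control on the continuity of $\nabla b$, the conclusion of Theorem \ref{thm:main} fails for every procedure and near every bistable field. We normalize total variation to be at most one.

\begin{thm}\label{thm:C1}
Let $b$ be bistable and let $\eps>0$. There are bistable fields $b_\sigma$ with $\|b_\sigma-b\|_{C^1}\le\eps$ such that, for every $D>0$ and $T=Dm(b)$,
\[
\limsup\frac{m(b_\sigma)}{m(b)}<1,\qquad\limsup\|\pr^T_{b_\sigma}-\pr^T_b\|_{TV}<1.
\]
Consequently there is $\eps_0>0$ such that, for every $D$ and every estimator $\hat m$ based on $X_{[0,T]}$,
\[
\liminf\ \max_{b'\in\{b,b_\sigma\}}\pr_{b'}\big[|\log(\hat m/m(b'))|>\eps_0\big]>0.
\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:C1}}
We alter the drift in a layer of width $\sigma$ just behind $\Sigma$. Let $w$ be the defining function of $\Sigma\cap N$ from Appendix \ref{sec:saddle}. Choose smooth functions $\chi,\psi$ with values in $[0,1]$. Here $\chi$ is supported in the interior of $N$ and equals one on $\frac12N$, while $\psi$ is positive exactly on $(0,1)$. Put
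\[
b'=b_\sigma\coloneqq b+\eps_1\sigma\,\chi\,\psi(w/\sigma)\,e_u.
\]
The perturbation has $C^1$ norm $O(\eps_1)$. For small $\eps_1$ it is bounded by $\sigma$ and $b'$ is bistable. It vanishes on the basin of $a_-$, so the two processes agree until they hit $\Sigma$.

\begin{lemma}\label{lem:half}
We have $q\to1/2$ uniformly on $\Sigma\cap O$, whereas $\liminf\,\inf_{\Sigma\cap O}q'>1/2$.
\end{lemma}
\begin{proof}
It suffices to consider starting points $x_\sigma\in\Sigma$ converging to some $x\in\Sigma$. Let $\phi_t(x_\sigma)$ and $\phi_t$ be their orbits under $b$. By Gr\"onwall's inequality, $(X'_t-\phi_t(x_\sigma))/\sigma$ converges almost surely, uniformly on bounded time intervals, to the solution of
\[
dY=\big(\nabla b(\phi_t)Y+\eps_1\chi(\phi_t)\,\psi(\nabla w(\phi_t)\cdot Y)\,e_u\big)\,dt+dW,\qquad Y_0=0.
\]

Let $t_0$ be the time at which $\phi$ enters $N$, where it then remains. Let $n_t$ solve $\dot n=-\nabla b(\phi_t)^{\top}n$ with $n_{t_0}=\nabla w(\phi_{t_0})$. Since the flow preserves $\Sigma$, we have $n_t=\omega_t\nabla w(\phi_t)$ with $\omega_t>0$ for $t\ge t_0$. The pairing of $n_t$ with the solution of the linearized equation started from $e_u$ at time $t_0$ is constant. So \eqref{eq:cone1} shows that $\omega_t$ decays exponentially. Put $Z_t\coloneqq n_t\cdot Y_t$ and $Z^0_t\coloneqq\int_0^tn_r\cdot dW_r$. For $t\ge t_0$,
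\[
Z_t=Z^0_t+\eps_1\int_{t_0}^t\chi(\phi_r)\,\omega_r\,\psi(Z_r/\omega_r)\,dr.
\]
Both terms converge as $t\to\infty$. The limit $Z^0_\infty$ is a nondegenerate centered Gaussian variable, and $Z_\infty\ge Z_\infty^0$.

For fixed large $t$ we have $w(X'_t)/\sigma\to Z_t/\omega_t$. Apply Lemma \ref{lem:layer} at time $t$, and then let $t\to\infty$. This gives
\[
\pr[Z_\infty>0]\le\liminf q'(x_\sigma)\le\limsup q'(x_\sigma)\le\pr[Z_\infty\ge0].
\]
The case $\eps_1=0$ shows that $q(x_\sigma)\to1/2$.

Let $\eps_1>0$. On bounded intervals the laws of $Z$ and $Z^0$ are equivalent. So the drift integral is positive by some fixed time $t$ with positive probability. The increment $Z^0_\infty-Z^0_t$ is a nondegenerate Gaussian variable independent of the past. Hence $\pr[Z^0_\infty<0<Z_\infty]>0$, and $\pr[Z_\infty>0]>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C1}]
Let $p_\Sigma$ be the probability that a cycle hits $\Sigma$, which is the same for both drifts. Lemmas \ref{lem:half} and \ref{lem:cycles}(iv) give $p=(1/2+o(1))p_\Sigma$ and $p'\ge(1/2+c)p_\Sigma$. The two cycles agree except with the exponentially small probability $p_\Sigma$, so $\ell'/\ell\to1$. The first claim follows from \eqref{eq:mlp}.

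For the second claim, let $k=\lceil4D/p\rceil$. Consider $k$ consecutive cycles, restarting at $a$ after any which ends in $B$. By Lemma \ref{lem:cycles}(ii),(iii), the initial passage to $A$ and these cycles all avoid $\Sigma$ with probability at least $(1-o(1))(1-3p)^k\ge e^{-13D}$. The durations of the cycles have conditional means at least $\ell/2$ and second moments at most $\sigma^{-C}$. Since $k$ is exponentially large, Chebyshev's inequality shows that their sum exceeds $k\ell/3\ge T$ with probability tending to one. So the two processes agree on $[0,T]$ with probability bounded away from zero. The statement on estimators is the usual two-point bound.
\end{proof}

\section{Application to double well potentials}\label{sec:grad}
\subsection{Statement of main result}
For gradient drifts we can say exactly how early $m$ can be learned. Let $\beta=\alpha+1>2$ and $j\coloneqq\lceil\beta\rceil-1$. Using the operator norm on multilinear forms, put
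\[
[f]_\beta\coloneqq\sup_{x\ne y}\frac{\|\nabla^jf(x)-\nabla^jf(y)\|}{|x-y|^{\beta-j}},\qquad C_\beta\coloneqq\beta(\beta-1)\cdots(\beta-j+1).
\]
Let $b_0=-\nabla U_0$ be bistable, with $[U_0]_\beta<\infty$. For $L>0$ consider the model
\begin{equation}\label{eq:gradmodel}
\Theta\coloneqq\{-\nabla(U_0+f):\ \operatorname{supp}f\subset Q,\ [f]_\beta\le L,\ \|f\|_{C^2}\le\eta_0\},
\end{equation}
where $\eta_0>0$ is small enough that all its members are bistable. It satisfies Assumption \ref{ass:H}. Fix $R_0>0$, and set
\[
R\coloneqq R_0\,\sigma^{-2+4/\beta},\qquad\Delta(b)\coloneqq\frac{2L}{C_\beta}\Big(\frac{R_0}{\lambda_b}\Big)^{\beta/2}.
\]

\begin{thm}\label{thm:grad}
In the model \eqref{eq:gradmodel}, the following hold for every $\eps>0$.
\begin{enumerate}[(i)]
\item Let $T=m(b)e^{-R}$. With $\pr_b$-probability tending to one, uniformly in $b$, we have $T<\tau$, and $I_T$ contains $\log m(b)$ and has length at most $2\Delta(b)+\eps$. Moreover, the posterior mass of $\{\theta:\operatorname{dist}(\log m(\theta),I_T)\le\eps\}$ is at least $1-e^{-1/\sigma}$.
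\item There are $b^\pm_\sigma\in\Theta$, converging to $b_0$ in $C^1$, such that with $T=m(b^+_\sigma)e^{-R}$,
\[
\liminf\log\frac{m(b^+_\sigma)}{m(b^-_\sigma)}\ge2\Delta(b_0)-\eps,\qquad\|\pr^T_{b^+_\sigma}-\pr^T_{b^-_\sigma}\|_{TV}\to0.
\]
\end{enumerate}
\end{thm}

By (i), the midpoint of $I_T$ estimates $\log m$ with error at most $\Delta+o(1)$. By (ii), no estimator achieves a smaller error uniformly near $b_0$. Solving for $R_0$ gives \eqref{eq:law}. For example, if the Hessian of the potential is Lipschitz, then $\beta=3$ and the required time is
\[
m\exp\big(-(1+o(1))\,\lambda\,(3\Delta/L)^{2/3}\sigma^{-2/3}\big).
\]

\begin{rmk}
For a fixed $C^3$ potential in which $a_-$ is the strictly shallower well, the spectral gap of the generator is $(1+o(1))/m$ \cite{BGK}. So the gap of the whole system can be learned from one well, in a vanishing fraction of the relaxation time.
\end{rmk}

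\subsection{Proof of Theorem \ref{thm:grad}}
Write $b=-\nabla U$ with $U(a)=0$. We take the coordinates $(u,s)$ to be orthonormal. The quadratic part of $U$ at $z$ then converges to $\frac12(-\lambda u^2+s\cdot Ms)$. Let $c_\sigma$ be the Newtonian capacity of the annulus $A^\circ\setminus A$. It does not depend on $U$, and $\sigma^C\le c_\sigma\le\sigma^{-C}$.

Part (i) of the next lemma is the capacity estimate of \cite{BEGK}. We include a proof because our potentials vary with $\sigma$ and converge only in $C^2$.

\begin{lemma}\label{lem:cap}
For $E<U(z)$, let $\Omega_E$ be the part of the basin of $a_-$ on which $U<E$. In (ii) and (iii), let $a=a_-$.
\begin{enumerate}[(i)]
\item With $\Gamma\coloneqq\int e^{-s\cdot Ms}\,ds\big/\int e^{-\lambda u^2}\,du$, we have $p=(1+o(1))\,c_\sigma^{-1}\sigma^{d-2}\,\Gamma\,e^{-2U(z)/\sigma^2}$.
\item If $y\in\Omega_{U(z)-\sigma^2\Lambda^2}$, then $H(y)\ge\sigma^Ce^{-2U(y)/\sigma^2}$. The orbit from $y$ to $A$ has length at most $\sigma^{-C}$.
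\item If $U(z)/2\le E<U(z)$, a cycle leaves $\Omega_E$ with probability at most $\sigma^{-C}e^{-2E/\sigma^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cE(f,g)\coloneqq\int\nabla f\cdot\nabla g\,e^{-2U/\sigma^2}dx$. For a regular closed set $S$ outside $A^\circ$, let $\capa(S)$ be the minimum of $\cE(f,f)$ over functions equal to zero on $A$ and one on $S$. The minimizer is $q_S(x)=\pr_x[\tau_S<\tau_A]$.

Let $q_0$ be the minimizer for $S=\R^d\setminus A^\circ$, and let $g$ be the extension of $q_S|_{\partial A^\circ}$ to $A^\circ$ which is harmonic for the generator. By Green's formula,
\[
\capa(S)=\cE(q_S,q_0)=\cE(q_S-g,q_0)=\int_{\partial A}g\,\partial_nq_0\,e^{-2U/\sigma^2}.
\]
The measure $\partial_nq_0\,e^{-2U/\sigma^2}$ has mass $\cE(q_0,q_0)=(1+o(1))c_\sigma$, since $U=o(\sigma^2)$ on $A^\circ$. For $S\supset B$, Lemma \ref{lem:cycles}(iii) therefore gives
\begin{equation}\label{eq:capprob}
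\pr_a[\text{the cycle hits }S]=(1+o(1))\capa(S)/c_\sigma.
\end{equation}

(i) Fix a large $D$. Restrict $\cE(q,q)$ to the box $|u|\le2D\sigma$, $|s|\le D\sigma$. By Lemma \ref{lem:layer}, $q$ increases by at least $1-C/D-o(1)$ along each segment of this box in the $u$ direction. Apply the Cauchy--Schwarz inequality on each segment, rescale by $\sigma$, and let $D\to\infty$. We obtain
\[
\liminf\sigma^{2-d}e^{2U(z)/\sigma^2}\capa(B)\ge\Gamma.
\]

For the converse, let $d_\Sigma$ be the signed distance to $\Sigma$, positive in the basin of $a_+$. Use the test function $f(d_\Sigma/\sigma)$, where $f$ rises from zero to one and $f'(u)$ is proportional to $e^{-\lambda u^2}1_{\{|u|\le D\}}$.

On $\Sigma$ we have $U-U(z)\ge c|x-z|^2$. Near $z$ this holds because $\Sigma$ is tangent to the stable subspace. Elsewhere it holds because $U$ decreases along orbits and grows quadratically. Also $|\nabla U|\le C|x-z|$. In the variable $y=(x-z)/\sigma$, we thus have $2(U-U(z))/\sigma^2\ge c|y|^2-C_D$ on $\{|d_\Sigma|\le D\sigma\}$. Moreover, $d_\Sigma/\sigma$ converges to the $u$-coordinate of $y$. By dominated convergence,
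\[
\limsup\sigma^{2-d}e^{2U(z)/\sigma^2}\capa(B)\le\int e^{-s\cdot Ms}ds\Big/\int_{-D}^De^{-\lambda u^2}du.
\]
Let $D\to\infty$ and use \eqref{eq:capprob}.

(ii) Follow the orbit of $y$ until it enters $B_{\sigma^3/2}(a)$. Along it $|\nabla U|\ge c\sigma^3$, so its length is at most $C\sigma^{-3}$. If $|y-a|\le3\sigma^2$, then $H(y)\ge c$ by \eqref{eq:CS}. Otherwise take $S=B\cup\overline{B_{\sigma^3}(y)}$. Each translate of the orbit by a vector in $B_{\sigma^3/2}(0)$ joins $S$ to $A$, and $U\le U(y)+C\sigma^3$ on it. Apply the Cauchy--Schwarz inequality along each translate and integrate over the translations. This gives $\capa(S)\ge\sigma^Ce^{-2U(y)/\sigma^2}$. Now use \eqref{eq:capprob} and subtract $p$, which is of smaller order by (i).

(iii) Since $U\ge U(z)$ on $\Sigma$, we have $U=E$ on $\partial\Omega_E$. Use the test function equal to $(1-(E-U)/\sigma^2)_+$ on $\Omega_E$ and to one elsewhere.
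\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Put $\varrho\coloneqq\sigma\sqrt{R/\lambda}$. This will be the distance from the saddle to the observed region. Note that $\varrho^\beta=\sigma^2(R_0/\lambda)^{\beta/2}$.

We first record a perturbation formula. Let $U'=U+f$ be a potential in the model with $f(a)=0$, with its sink $a_-(b')$ within $\sigma$ of $a$, and with $\ell'/\ell\to1$. Suppose that $\nabla^if=O(\varrho^{\beta-i})$ on $B_\varrho(z)$ for $i=0,1,2$. Then the saddle of $U'$ is $z'=z+O(\varrho^{\beta-1})$, and the Hessians at the two saddles have the same limit. Furthermore, $U'(z')=U(z)+f(z)+O(\varrho^{2\beta-2})$, and $\varrho^{2\beta-2}=o(\sigma^2)$. Lemma \ref{lem:cap}(i) and \eqref{eq:mlp} give
\begin{equation}\label{eq:pert}
\log(m'/m)=2f(z)/\sigma^2+o(1).
\end{equation}

(i) Fix a small $\eps_1>0$, and let $y\coloneqq z-(1+\eps_1)\varrho\,e_u$. This point lies in the basin of $a_-$, and
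\[
U(y)=U(z)-\big((1+\eps_1)^2+o(1)\big)\sigma^2R/2.
\]
By Lemma \ref{lem:cap}(i),(ii), we have $H\ge pe^{R+\Lambda^3}$ along the whole forward orbit of $y$.

Let $b'=-\nabla(U+f)$ match $b$ on $F_{R+\Lambda^3}$, with $f(a)=0$. Integrating $\nabla f$ along the orbit shows that $f(y)=O(\sigma^k)$ for every $k$. By Lemma \ref{lem:match}(i), the same holds for the derivatives of $f$ at $y$ up to order $j$. Taylor's theorem and Lemma \ref{lem:match}(ii) now show that \eqref{eq:pert} applies.

For two such fields, with perturbations $f_1$ and $f_2$, we have $[f_1-f_2]_\beta\le2L$. Taylor's formula on the segment from $y$ to $z$, of length $l=(1+\eps_1)\varrho$, gives
\[
|f_1(z)-f_2(z)|\le2L\int_0^l\frac{(l-t)^{j-1}}{(j-1)!}\,t^{\beta-j}\,dt+o(\sigma^2)=\frac{2L\,l^\beta}{C_\beta}+o(\sigma^2).
\]
By \eqref{eq:pert}, the logarithms of their escape times differ by at most $2(1+\eps_1)^\beta\Delta(b)+o(1)$. Lemmas \ref{lem:data}, \ref{lem:resolved} and \ref{lem:match} complete the proof, as for Theorem \ref{thm:main}.

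(ii) Now take $U=U_0$. Let $g$ be the $C^j$ function which vanishes on $(-\infty,0]$ and satisfies $g^{(j)}(t)=\min\{t,1\}^{\beta-j}$ for $t\ge0$. Then $g(1)=1/C_\beta$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. For $y=(u,s)$ put
\[
G(y)\coloneqq g(u+1)\,\chi(y/D).
\]
In the Leibniz expansion of $\nabla^jG$, the term containing $g^{(j)}$ has H\"older seminorm at most $1+O(D^{j-\beta})$. The other terms are bounded and have gradient $O(1/D)$, so their seminorms are $O(D^{j-\beta})$. Fix $D$ so that $[G]_\beta\le1+\eps_1$. With $l\coloneqq(1-\eps_1)\varrho$, define
\[
f(x)\coloneqq\frac{L\,l^\beta}{1+\eps_1}\,G\Big(\frac{x-z}{l}\Big),\qquad b^\pm_\sigma\coloneqq-\nabla(U_0\pm f).
\]
Then $[f]_\beta\le L$ and $\|f\|_{C^2}\to0$, so $b^\pm_\sigma\in\Theta$.

Let $E\coloneqq U(z)-(1-\eps_1)\sigma^2R/2$. We claim that the support of $f$ misses $\Omega_E$. The support lies in $\{u\ge-l,\ |x-z|\le D\varrho\}$. At its points with $u\le0$ we have $U\ge U(z)-\lambda l^2/2-o(\varrho^2)>E$. At its points with $u>0$ and $U<E$ we have $\lambda u^2>s\cdot Ms$, so these lie in the basin of $a_+$. This proves the claim.

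By Lemma \ref{lem:cap}(i),(iii), a cycle therefore hits $B\cup\operatorname{supp}f$ with probability at most $\sigma^{-C}pe^{(1-\eps_1)R}$. In particular, the mean cycle lengths for $b_0$ and $b^\pm_\sigma$ are asymptotically equal. So \eqref{eq:pert} gives
\[
\log\frac{m(b^\pm_\sigma)}{m(b_0)}\to\pm\frac{(1-\eps_1)^\beta}{1+\eps_1}\,\Delta(b_0).
\]
Thus $T\le Cm(b_0)e^{-R}$. By Lemma \ref{lem:cycles}(v), the process with drift $b_0$ hits $\operatorname{supp}f$ before $T$ with probability at most $o(1)+\sigma^{-C}e^{-\eps_1R}\to0$. The three processes agree until that hitting time. Taking $\eps_1$ small completes the proof.
\end{proof}

\section{Discussion}
A posterior built from one metastable state can learn the lifetime of that state long before it ends. On the H\"older scale, this is possible exactly when the drift is controlled in a norm stronger than $C^1$. For gradient systems, Theorem \ref{thm:grad} also marks the limit of what finite smoothness can do. The saving is a stretched exponential, so the observation time keeps the same Arrhenius exponent as $m$.

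We have not determined the best exponent $\kappa$ for non-gradient drifts. Escape paths may then approach the saddle tangentially to $\Sigma$, depending on the ratio of its eigenvalues \cite{MS}. This suggests, but does not prove, that the best exponent depends on that ratio. Our prior depends on $\sigma$ and on the model, and was chosen to make the posterior easy to analyse. It would be useful to know whether Gaussian process priors attain the same limits, and to compute $I_t$ efficiently.

\appendix
\section{Some notes on small noise diffusions}\label{sec:app}
In this appendix $b\to b_*$ in $C^1$, with $b$ and $b_*$ bistable. We allow $X$ to have drift $b+g$, where $g$ is measurable and $|g|\le\sigma$. This covers step fields and the fields of Section \ref{sec:C1}. Orbits, sinks and $\Sigma$ always refer to $b$.

\subsection{Standard estimates}
Let $\xi_t\coloneqq\sigma\int_0^te^{r-t}\,dW_r$. The path $X-\xi$ is absolutely continuous, with derivative $(b+g)(X)+\xi$. Moreover,
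\begin{equation}\label{eq:xi}
\pr\Big[\sup_{r\le t}|\xi_r|\ge x\Big]\le C(1+t)e^{-cx^2/\sigma^2},\qquad|X_t|\le e^{-t}|X_0|+C+|\xi_t|.
\end{equation}

Let $\pr,\pr'$ be the laws of two diffusions with noise $\sigma$ and the same starting point. Suppose their drifts differ by at most $D\sigma$ along the paths of an event $E$ determined by time $t$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\pr[E]\ge e^{-D^2t}\,\pr'[E]^2.
\end{equation}
In particular, if $|\dot\psi-b(\psi)|\le C\sigma$ and $|X_0-\psi_0|\le\sigma/2$, comparison with the drift $\dot\psi$ gives
\begin{equation}\label{eq:tube}
\pr\big[|X_r-\psi_r|\le\sigma\text{ for all }r\le t\big]\ge ce^{-Ct}.
\end{equation}

Suppose instead that the drifts differ by at most $3\delta$ up to a stopping time $S\le\sigma^{-K}$. The log-likelihood ratio then has quadratic variation at most $\sigma^{10}$. By the exponential martingale inequality, every event $E$ determined by time $S$ satisfies
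\begin{equation}\label{eq:gir}
\pr'[E]\le(1+\sigma)\pr[E]+\exp(-\sigma^{-3}),
\end{equation}
and the same holds with the laws exchanged.

\subsection{The saddle}\label{sec:saddle}
Choose fixed linear coordinates in which the linearization of $b_*$ at its saddle is $J=\operatorname{diag}(\lambda,-M)$, with $s\cdot Ms\ge\mu|s|^2$. This is possible for any $\mu\in(0,\lambda]$ such that the stable eigenvalues have real part less than $-\mu$. Write $x-z=(u,s)\in\R\times\R^{d-1}$, and let $e_u$ be the first basis vector. Near the saddle we use the Euclidean norm of these coordinates. Put
\[
N\coloneqq\{|u|\le\rho,\ |s|\le\rho\},\qquad N^\pm\coloneqq N\cap\{u=\pm\rho\}.
\]

Given $0<\eta\le\mu/16$, for small $\rho$ we have $\|\nabla b-J\|\le\eta$ on $2N$. As $\rho\to0$, orbits from the two faces follow the two branches of the unstable manifold. So for small $\rho$ and a suitable orientation, $N^\pm$ lies in a fixed compact subset of the basin of $a_\pm(b_*)$.

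By the stable manifold theorem, $\Sigma\cap N$ is a graph $u=\gamma(s)$ with $\gamma(0)=0$ and $|\nabla\gamma|\le1/2$. The function $\gamma$ converges in $C^1$ to the one for $b_*$, whose gradient vanishes at zero. We put $w\coloneqq u-\gamma(s)$. Points of $N$ with $\pm w>0$ lie in the basin of $a_\pm$.

\begin{lemma}\label{lem:cone}
Let $y=(u,s)$ be a path with $|\dot y-Jy|\le2\eta|y|+\eps(t)$. Then, almost everywhere,
\begin{align}
\tfrac d{dt}(|u|-|s|)&\ge(\lambda-4\eta)(|u|-|s|)-2\eps(t),\label{eq:cone1}\\
\tfrac d{dt}(|s|-|u|/2)&\le-\tfrac\mu2(|s|-|u|/2)+2\eps(t).\label{eq:cone2}
\end{align}
If $\eps(t)\le\mu\rho/4$, the path can leave $N$ only through $N^+$ or $N^-$.
\end{lemma}
\begin{proof}
Put $e\coloneqq2\eta(|u|+|s|)+\eps(t)$. All three claims follow from $\frac d{dt}|u|\ge\lambda|u|-e$ and $\frac d{dt}|s|\le-\mu|s|+e$.
\end{proof}

Note that $u$ keeps its sign as long as $|u|-|s|>0$.

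\subsection{Cycles}
\begin{lemma}\label{lem:cycles}
There is $K>0$ such that the following hold, with $t_*=\sigma^{-K}$.
\begin{enumerate}[(i)]
\item $\pr_x[\tau_{A\cup B}>t]\le C(1+|x|^2)\exp(-\sigma^{-4}t/t_*)$ for all $x$ and $t$. The same bound holds for $\zeta$ when $x\in A$.
\item Started in a compact subset of the basin of $a_-(b_*)$, the process stays in a fixed compact subset of that basin until it hits $A$, except with probability $e^{-c/\sigma^2}$. The same holds for $a_+(b_*)$ and $B$.
\item For $x\in A$, the law under $\pr_x$ of the path after leaving $A^\circ$ has density $1+O(\sigma)$ with respect to its law under $\pr_a$. Also $\E_x[\zeta]=(1+O(\sigma))\ell$, and \eqref{eq:mlp} holds.
\item There is a fixed ball $O\supset Q$ which a cycle leaves with probability at most $\sigma p$, and which the process leaves before time $m$ with probability $o(1)$.
\item Let $S\supset B$ be a closed set which eventually misses each compact subset of the basin of $a_-(b_*)$. If a cycle hits $S$ with probability $p_S$, then $\pr_{x_0}[\tau_S\le T]\le o(1)+C(1+T/\sigma^2)p_S$.
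\end{enumerate}
\end{lemma}
\begin{proof}
(i) From any point of a fixed ball, the orbit enters $\frac12N$ or a trapping neighbourhood of a sink in bounded time. If it lingers in $N$, displace it by $\pm\sigma e_u$ over a unit of time, so that $|w|\ge\sigma$. Apply \eqref{eq:cone1} to its difference from the orbit on $\Sigma$ with the same initial $s$. This shows that it reaches a face in time $C\Lambda$. We obtain a path $\psi$ as in \eqref{eq:tube}, of duration at most $C\Lambda$, which ends within $\sigma$ of a sink. Within distance $O(\sigma)$ of $a_-$ the drift is $O(\sigma)$, so by \eqref{eq:CS} the process hits $A$ from there in unit time with probability at least $\sigma^C$. Hence $A\cup B$ is hit by time $\Lambda^2$ with probability at least $\omega\coloneqq\sigma^C$.

By \eqref{eq:xi}, $\E_x|X_{\Lambda^2}|^2\le|x|^2/4+C_2$. Take the fixed ball above to be $\{|x|^2\le4C_2\}$, and let $V(x)\coloneqq1+\omega|x|^2/(2C_2)$. Treating points inside and outside this ball separately, we find
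\[
\E_x\big[V(X_{\Lambda^2});\ \tau_{A\cup B}>\Lambda^2\big]\le(1-\omega/2)V(x).
\]
Iteration proves the bound for $\tau_{A\cup B}$. The exit time from $A^\circ$ has an exponential tail on the scale $\sigma^2$, which gives the bound for $\zeta$.

The same argument applies to $B$ alone with $\omega=e^{-C/\sigma^2}$, using \eqref{eq:CS} along a straight path. It shows that $\E_x[\tau]\le e^{C/\sigma^2}$ on bounded sets.

(ii) Suppose that $|\xi|$ stays below a small constant up to time $t_*$. Then $X-\xi$ follows the flow of $b_*$ into a small trapping neighbourhood of the sink, and remains there. Conclude by \eqref{eq:xi} and (i).

(iii) Rescale both space and time by $\sigma^2$ around $a$. In $A^\circ$ the process becomes a Brownian motion with bounded drift in the unit ball, and $A$ becomes a ball of radius $\sigma$. By the Harnack inequality and the interior gradient estimate \cite[Theorems 8.20 and 8.32]{GT}, positive harmonic functions vary over $A$ by a factor $1+O(\sigma)$. So does the mean exit time from $A^\circ$, which is of order $\sigma^2$. This proves the first two claims and, with (i), the bounds on $\ell$.

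For $x\in A$ we have $\E_x[\tau]=\E_x[\zeta]+\E_x[\E_{X_\zeta}[\tau];X_\zeta\in A]$. Taking the supremum and the infimum over $A$ gives $\E_x[\tau]=(1+O(\sigma))\ell/p$. By (ii), both $p$ and $q(x_0)$ are at most $e^{-c/\sigma^2}$. By (i), the initial passage has mean at most $t_*$. Hence $m=(1+O(\sigma))\ell/p$. The lower bound on $p$ follows from $m\le e^{C/\sigma^2}$.

(iv) This follows from \eqref{eq:xi}, (i) and \eqref{eq:mlp} on taking the radius of $O$ large.

(v) By (ii), the initial passage avoids $S$ with probability $1-o(1)$. Each cycle satisfies $\E_x[\min\{\zeta,\sigma^2\}]\ge c\sigma^2$. By optional stopping, the expected number of cycles begun before $T$ is at most $C(1+T/\sigma^2)$. By (iii), each hits $S$ with conditional probability at most $2p_S$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $x\in\frac12N$ and $D\ge1$. If $w(x)\ge D\sigma$, then $q(x)\ge1-C/D-o(1)$. If $w(x)\le-D\sigma$, then $q(x)\le C/D+o(1)$.
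\end{lemma}
\begin{proof}
Let $\phi$ be the orbit of the point of $\Sigma\cap N$ with the same $s$-coordinate as $x$. It stays in $\frac12N$. We may assume that $|\xi|=o(1)$ up to time $\Lambda^2$. Until $X-\xi$ leaves $N$, the difference $y=X-\xi-\phi$ satisfies the hypothesis of Lemma \ref{lem:cone} with $\eps(t)=C(\sigma+|\xi_t|)$. Writing $\lambda_-=\lambda-4\eta$, its coordinates satisfy
\[
|u_t|-|s_t|\ge e^{\lambda_-t}\Big(D\sigma-C\int_0^\infty e^{-\lambda_-r}(\sigma+|\xi_r|)\,dr\Big).
\]
By Markov's inequality, the bracket exceeds $D\sigma/2$ with probability at least $1-C/D$. In that case $X-\xi$ leaves $N$ within time $C\Lambda$, through the face with the sign of $w(x)$. Now apply Lemma \ref{lem:cycles}(ii).
\end{proof}

\end{document}
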